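# The Shape Lemma for Random Polynomial Systems over Small Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datasets for learning Gröbner basis computation use bases in shape position as labels, on the ground that these are the generic ones. The standard justification needs a field whose size is exponential in the number of variables, whereas experiments and cryptographic applications use fields such as $\mathbb F_2$, $\mathbb F_7$ and $\mathbb F_{31}$. We prove a shape lemma for every fixed finite field and every fixed degree $D\ge2$. As $n\to\infty$, the probability that $n$ random polynomials of degree at most $D$ in $n$ variables have a shape position Gröbner basis tends to an explicit Euler product. It is independent of $D$, and is about $0.361$ over $\mathbb F_2$. Moreover, for almost all systems, a linear change of coordinates achieves shape position whenever the quotient algebra can be generated by one element. We also show that the resulting bases are not uniformly distributed. No heuristic is assumed.

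## 1 Introduction

Following Lample and Charton [LC], Transformers are often trained on mathematical problems generated backwards from their answers. Kera, Ishihara, Kambe, Vaccon and Yokoyama [KIKVY] did this for Gröbner bases. They first draw a lexicographic basis in *shape position*,
$$G=\{x_1-g_1(x_n),\ \dots,\ x_{n-1}-g_{n-1}(x_n),\ g_n(x_n)\},\qquad \deg g_n\ge1,$$
and then transform it into another generating system of the same ideal. Kambe, Maeda and Vaccon [KMV] asked whether such data represent general polynomial systems. Under a heuristic, they proved that a version of the second step has Zariski dense output over Hilbertian fields. They also suggested that a lack of generality might explain the lower accuracy observed over finite fields.

We study the first step, which rests on the shape lemma [GM, BMMT]: over a large enough field, a general linear change of coordinates puts a zero-dimensional radical ideal in shape position. Its proof avoids one hyperplane for each pair of solutions. A system of $n$ equations of degree $D$ can have $D^n$ solutions, so this argument requires a field of size about $D^{2n}$. It says nothing about quadratic systems in many variables over $\mathbb F_2$ or $\mathbb F_{31}$.

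Earlier work on random systems over $\mathbb F_q$ mainly concerns other regimes. The estimates of [GaM, GMPP] are designed for large $q$. Poonen's sieve [Po], extended to systems by Bucur and Kedlaya [BK] and by Bruce and Erman [BE], fixes $q$ and $n$ and lets the degree grow. The results of [FB, Ja] count solutions in the ground field. Shape position is a condition on all pairs of solutions over the algebraic closure, and their fields of definition can have exponentially large degree. To our knowledge, its probability was not known to stay away from zero as $n\to\infty$ for any fixed $q$ and $D\geq 2$.

In this paper we determine the limit for all $q$ and all $D\ge 2$.

## 2 Problems and main results

### 2.1 A problem concerning labels

Fix $k=\mathbb F_q$ and $D\ge2$. Let $R=k[x_1,\dots,x_n]$, and let $R_{\le D}$ be the space of polynomials of degree at most $D$. Throughout, $F=(f_1,\dots,f_n)$ is uniformly distributed in $(R_{\le D})^n$.

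An ideal is *in shape position* if its reduced Gröbner basis for the lexicographic order $x_1>\dots>x_n$ has the form above. For a proper zero-dimensional ideal $I$, this means that $x_n$ generates the $k$-algebra $R/I$.

**Problem 2.1.** When $n$ is large, how likely is $\langle F\rangle$ to be in shape position? When can a linear change of coordinates over $k$ put it there? Are the resulting bases uniformly distributed?

### 2.2 Main results

Let $\pi$ run over the monic irreducible polynomials in $k[x_n]$. Put
$$|\pi|=q^{\deg\pi},\qquad \eta_\pi=\prod_{i\ge1}\bigl(1-|\pi|^{-i}\bigr).$$

**Theorem 2.2.** *For every prime power $q$ and every $D\ge2$,*
$$\lim_{n\to\infty}\Pr[\langle F\rangle\text{ is in shape position}]=\prod_\pi\Bigl(1-\frac{1-\eta_\pi}{|\pi|}\Bigr),$$
$$\lim_{n\to\infty}\Pr[\langle F\rangle\text{ is radical and in shape position}]=\prod_\pi\Bigl(1-\frac1{|\pi|}\Bigr)\Bigl(1+\frac{\eta_\pi}{|\pi|}\Bigr).$$

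The factors are $1+O(|\pi|^{-2})$, so both limits are positive. The first is about $0.361$, $0.839$ and $0.967$ for $q=2$, $7$ and $31$.

Over a small field, a change of coordinates cannot always help. For example, no polynomial over $k$ separates $q+1$ rational solutions. Almost always, the only obstruction is the structure of the quotient algebra.

**Theorem 2.3 (Shape lemma).** *With probability tending to $1$, the ideal $\langle F\rangle$ is proper and zero-dimensional, and the following are equivalent.*

(a) *The $k$-algebra $R/\langle F\rangle$ can be generated by one element.*

(b) *A linear change of coordinates over $k$ puts $\langle F\rangle$ in shape position.*

**Corollary 2.4.** *Condition on $\langle F\rangle$ being in shape position. For any fixed finite set of primes $\pi$, the events $\pi\mid g_n$ are asymptotically independent, with limiting probabilities $\eta_\pi/(|\pi|-1+\eta_\pi)$.*

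For a uniform monic polynomial of large degree, the corresponding probability is $1/|\pi|$, which is strictly larger. Over $\mathbb F_2$, the constant term of $g_n$ vanishes with limiting probability about $0.224$ rather than $1/2$. Uniformly drawn shape position labels therefore differ in distribution from the labels of random square systems.

All three statements follow from a separation theorem.

**Theorem 2.5.** *Fix $e_0\ge1$. With probability at least $1-O(q^{-e_0/2})-o(1)$, every zero $P=(P_1,\dots,P_n)\in\bar k^n$ of $F$ satisfies the following.*

1. *If $\deg P_n\le e_0$, then $\deg P\le e_0$.*
2. *If $\deg P_n>e_0$, then $P$ is simple and no other zero has last coordinate $P_n$.*

Section 3 develops the sieves. Poonen's method of adding $p$-th powers is too weak at small fixed degree, so we replace it by interpolation at Frobenius conjugates (Lemma 3.2). Section 4 controls the zeros at which this interpolation fails and proves Theorem 2.5. Section 5 treats zeros of bounded degree and deduces the other results.

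**Remark 2.6.** The results are asymptotic in $n$. The proofs give no useful numerical bound for the values $n\le5$ used in [KIKVY]. They concern the distribution of the data and make no claim about what a Transformer can learn from it.

## Notation and convention

- We assume that $n$ is large in terms of $q$ and $D$, on which implied constants may depend. *With high probability* means with probability $1-o(1)$.
- Points have coordinates in $\bar k$ unless stated otherwise, and $\deg P=[k(P):k]$. A zero is *simple* if the Jacobian matrix is invertible there.
- For $k$-subspaces $Y,V$ of an algebra, $YV$ is the span of the products.
- Let $V_P$ be the $k$-span of $1,P_1,\dots,P_n$, and put
$$I_P=\{f\in R_{\le D}:f(P)=0\},\qquad h(P)=\dim_kV_P^D.$$
Thus $\Pr[f_i(P)=0]=q^{-h(P)}$ and $h(P)\le\deg P$. We call $P$ *saturated* if $h(P)=\deg P$.
- We use the parameters
$$J=\lceil n\log^2n\rceil,\qquad \kappa=\lceil\log^3n\rceil,\qquad H=n\kappa.$$

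**Frobenius.** Let $\Omega\supset k$ be algebraically closed, and let $\varphi$ raise coordinates to the $q$-th power. A subspace of $\Omega^N$ is $\varphi$-stable exactly when it is *rational*, that is, defined over $k$.

The *rank* of $z\in\Omega^N$ is the dimension of the $k$-span of its coordinates. It is also the dimension of the smallest rational subspace containing $z$. Hence $z,\varphi z,\dots,\varphi^jz$ are independent exactly when the rank exceeds $j$ (Moore's criterion). The vector $\hat P=(1,P)$ has rank $\dim V_P\ge h(P)^{1/D}$.

**Degrees.** The degree of a closed set $Y\subset\mathbb A^N$ is the sum of the degrees of its irreducible components. We use Bézout's inequality in the following forms [He; HS, Proposition 2.3].

**(B1)** Intersecting $Y$ with a hypersurface of degree at most $d$ multiplies its degree by at most $d$. Intersecting with any number of them multiplies it by at most $d^{\dim Y}$. In particular, $Y$ contains at most $q^{\dim Y}\deg Y$ points of $k^N$.

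**(B2)** The image of a rational map $(u_1/u_0,\dots,u_N/u_0)$ on $\mathbb A^r$, with $\deg u_i\le d$, contains at most $(dq)^r$ points of $k^N$. Indeed, pulling back a general linear section and using (B1) shows that its closure has degree at most $d^r$.

## 3 Sieves in many variables

### 3.1 Two bounds for common zeros

The first lemma is a form of the Bézout argument in [Po, Lemma 2.6] and [BE, Proposition 5.1].

**Lemma 3.1.** *Let $Y$ be closed with $\dim Y\le r\le M$, and let $T\subset Y$. Let $\phi_1,\dots,\phi_M$ be random polynomials of degree at most $d$. Suppose that*
$$\Pr[\phi_i(P)=0\mid\phi_1,\dots,\phi_{i-1}]\le\varepsilon\le1$$
*for all $i$ and all $P\in T$. Then they have a common zero in $T$ with probability at most $2^Md^r\varepsilon^{M-r}\deg Y$.*

*Proof.* A common zero gives a chain $Y_0\supset\dots\supset Y_M$ of varieties meeting $T$. Here $Y_0$ is a component of $Y$, and $Y_i$ is a component of $Y_{i-1}\cap\{\phi_i=0\}$. Fix the set $S$ of indices at which the inclusion is strict, so $|S|\le r$.

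Let $w_i$ be the sum of $\deg Y_i$ over the partial chains with this pattern. If $i\in S$, then $w_i\le dw_{i-1}$. Otherwise $\phi_i$ must vanish on $Y_{i-1}$, so $\mathbb Ew_i\le\varepsilon\,\mathbb Ew_{i-1}$. Summing $\mathbb Ew_M$ over $S$ proves the claim. ∎

The second lemma needs no independence between the equations. Let $W$ be a finite-dimensional $k$-space of polynomial maps $\mathbb A^r\to\mathbb A^M$ over $k$, of degree at most $d$. Call $\xi\in\bar k^r$ *free* if the vectors
$$\mathrm{ev}_\xi(w)=\bigl(w(\xi),\varphi w(\xi),\dots,\varphi^{J-1}w(\xi)\bigr),\qquad w\in W,$$
span $\bar k^{MJ}$.

**Lemma 3.2.** *A uniform $w\in W$ has a free zero with probability at most $4(2Md)^rq^{-(M-r)J}$.*

*Proof.* Put $N=MJ$. Choose $w_0,\dots,w_N\in W$ and $a\in k^N$ uniformly and independently. Then $w=w_0+\sum a_lw_l$ is uniform and independent of $w_1,\dots,w_N$.

Suppose that $w$ has a free zero, and choose one, $\xi$, depending only on $w$. A subspace of codimension $c$ in $\bar k^N$ has preimage of codimension at least $c$ in $W$. Hence the matrix $\mathcal M(\xi)$ with columns $\mathrm{ev}_\xi(w_1),\dots,\mathrm{ev}_\xi(w_N)$ is invertible with probability at least $\prod_{c\ge1}(1-q^{-c})>1/4$. Since $a_l^q=a_l$, in that case
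$$a=-\mathcal M(\xi)^{-1}\mathrm{ev}_\xi(w_0).$$

Now fix $w_0,\dots,w_N$. By Cramer's rule, the right side is a rational map in $\xi$ of degree at most $Md(1+q+\dots+q^{J-1})\le2Mdq^{J-1}$. By (B2), the vector $a$ lies in its image with probability at most $(2Mdq^J)^rq^{-MJ}$. ∎

### 3.2 Secants and rational subspaces

A *secant* of $F$ is either a pair of distinct zeros $P,P'$, or a zero $P$ together with $v\ne0$ such that $\partial_vF(P)=0$. Its *plane* in $\bar k^{n+1}$ is spanned by $\hat P,\hat P'$ in the first case and by $\hat P,(0,v)$ in the second.

**Lemma 3.3.** *With high probability, for every secant whose points satisfy $h\ge n^{1/4}$, all nonzero vectors of its plane have rank greater than $\kappa$.*

*Proof.* Suppose that the plane contains a nonzero vector $z$ of a rational subspace $L$ of dimension $\kappa$. Choose rational linear coordinates $(u,y)$ with $L=\{y=0\}$. Scale $z$ so that $u_j(z)=1$ for some $j$. There are at most $\kappa q^{\kappa(n+1)}$ choices of $(L,j)$, and we fix one.

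The points of the secant have rank at least $\sigma=n^{1/(4D)}>\kappa$, so none of them is proportional to $z$. Homogenize the $f_i$ to degree $D$. For some $t$, the triple $(P,z,t)\in\mathbb A^{n+\kappa}$ is a common zero of the $2n$ polynomials
$$\Delta f_i=\frac{f_i(\hat P+tz)-f_i(\hat P)}t\qquad\text{and}\qquad f_i(\hat P).$$
For a pair, take $\hat P+tz$ proportional to $\hat P'$. For a tangent vector, take $t=0$ and use Euler's identity. These polynomials have degree at most $2D$.

We may sample $f_i=f_i^0+u_ja_i(y)+b_i(y)$, where $f_i^0,a_i,b_i$ are independent uniform forms of degrees $D,D-1,D$. Then $\Delta f_i=\Delta f_i^0+a_i(y(\hat P))$. Fix the $f_i^0$, reveal the $a_i$, and then reveal the $b_i$.

The $y$-coordinates of $\hat P$ span a $k$-space of dimension at least $\sigma-\kappa$. Thus Lemma 3.1 applies with $\varepsilon=q^{-(\sigma-\kappa)}$. The total probability is at most
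$$\kappa q^{\kappa(n+1)}\,4^n(2D)^{n+\kappa}\,q^{-(\sigma-\kappa)(n-\kappa)}=o(1).\qquad∎$$

## 4 Separation of the zeros

### 4.1 Algebraic aspects: zeros imposing few conditions

We use the linear Kneser theorem of Hou, Leung and Xiang [HLX]. For nonzero finite-dimensional $k$-subspaces $Y,V\subset\bar k$, it states that
$$\dim YV\ge\dim Y+\dim V-\dim k',$$
where $k'$ is the field $\{c:cYV\subset YV\}$.

**Lemma 4.1.** *If $P$ is not saturated, $Y\ne0$ and $YV_P\subset V_P^D$, then $\dim Y\le h(P)-\frac12\dim V_P$.*

*Proof.* Let $k'$ be the stabilizer field of $YV_P$. Since $\dim YV_P<\deg P$, the field $k'$ does not contain $V_P$. Hence $\dim k'V_P\ge2\dim k'$. Apply the theorem to $Y$ and $k'V_P$, whose product is $YV_P$. ∎

Let $X_h^n=\{P\in\mathbb A^n:h(P)\le h\}$. Moore's criterion, applied to the vector of monomials, shows that this set is cut out by minors of degree at most $2Dq^h$. A point with $r$ algebraically independent coordinates has $h\ge\binom{r+2}2$. Therefore
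$$\deg X_h^n\le(2Dq^h)^n,\qquad\dim X_h^n\le\sqrt{2h}.\tag{4.1}$$

Define the *$h$-type* of a point as the set of polynomials over $k$, of degree at most $D+1$ and with at most $2h$ terms, that vanish there. If $h(P)\le h$, the type determines $I_P$, because $I_P$ is spanned by polynomials with at most $h+1$ terms. The following is a standard zero-pattern count, as in [He].

**Lemma 4.2.** *A closed set $Y$ of dimension at most $r$, in at most $n$ variables, carries at most $q^{O((r+1)h\log n)}\deg Y$ different $h$-types.*

*Proof.* There are $q^{O(h\log n)}$ polynomials to test. Start with a component through $P$. If a test polynomial vanishes at $P$ but not on the current variety, intersect with it and pass to a component through $P$. This stops after at most $r$ steps, at a variety that determines the type. Count the possible outcomes using (B1). ∎

The next proof counts spaces with small product by the relations that they satisfy, in the spirit of Green's count of sets with small sumset [Gr].

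**Proposition 4.3.** *With high probability, every zero $P$ of $F$ with $h(P)\le2H$ is saturated.*

*Proof.* Fix $h\le2H$. A given space $I_P$ of codimension $h$ contains all the $f_i$ with probability $q^{-nh}$. It suffices to show that the unsaturated points with $h(P)=h$ give at most $q^{nh-n/5}$ spaces $I_P$.

Put $\rho=\dim V_P$. Lemma 4.1 with $Y=V_P$ gives $\rho\le2h/3$. Suppose first that $\rho\le n^{0.9}$. Then $P$ lies in one of at most $q^{\rho n}$ rational affine subspaces of dimension $\rho-1$. By Lemma 4.2, these points give at most $q^{(2/3+o(1))nh}$ spaces in total.

Now suppose that $\rho>n^{0.9}$. Put $r=\lceil 2\sqrt H\rceil$, and call a factor $q^{O(n^{1.6})}$ *negligible*. The factors $n!$, $(2D)^{n+r}$ and $q^{O(rh\log n)}$ are negligible. We may therefore permute coordinates and assume that $P'=(P_1,\dots,P_a)$, where $a=\lfloor n/2\rfloor$, has $\dim V_{P'}>n^{0.9}$.

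*Case 1: $h(P')\le h':=h-\lceil n/(4D)\rceil$.* Then $P$ lies in $(X_{h'}^a\times\mathbb A^{n-a})\cap X_h^n$. This set has dimension at most $r$. By (4.1) and (B1), its degree is at most
$$(2Dq^{h'})^a(2Dq^h)^{n-a+r}.$$
Up to a negligible factor, it carries at most $q^{nh-an/(4D)}$ types.

*Case 2: $h-h(P')<n/(4D)$.* The space $Z=V_P^D$ is spanned by $V_{P'}^D$ and by monomials involving fewer than $n/4$ further coordinates. After another permutation, $P''=(P_1,\dots,P_b)$ with $b=\lfloor3n/4\rfloor$ satisfies $V_{P''}^D=Z$. In particular, $k(P'')=k(P)$ and $P''$ is not saturated. The remaining coordinates lie in
$$Y=\{y\in Z:yV_{P''}\subset Z\},$$
and $\dim Y\le h-n^{0.9}/2$ by Lemma 4.1.

Up to a negligible factor, there are at most $q^{bh}$ choices for the $h$-type of $P''$. This type determines $I_{P''}$. It also determines which classes modulo $I_{P''}$ represent elements of $Y$. Indeed, every class has a representative $g$ with at most $h$ terms, and membership in $Y$ is witnessed by relations $x_ig-g'$ with at most $2h$ terms.

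Choose the classes $g_j$ representing $P_j$ for $j>b$. There are at most $q^{(n-b)(h-n^{0.9}/2)}$ choices. The point $P$ then lies in the closed set defined by $I_{P''}$ and the equations $x_j=g_j$. This set has degree at most $D^n$. It projects injectively into $X_h^b$, so it has dimension at most $r$ and carries a negligible number of types. The total in this case is at most $q^{nh-n^{1.9}/8+O(n^{1.6})}$. ∎

### 4.2 Geometric aspects: zeros of large degree

Let $N=\Omega^{n+1}$. For $x,y\in N$, define functionals on quadratic forms by
$$[x](w)=w(x),\qquad(x\cdot y)(w)=w(x+y)-w(x)-w(y).$$
We identify a functional with its vector of values on the monomials. In every characteristic, a derivation $\delta$ satisfies
$$\delta[x]=\delta x\cdot x,\qquad\delta(x\cdot y)=\delta x\cdot y+x\cdot\delta y.$$

**Lemma 4.4.** *Let $\Pi\subset N$ have dimension $1$ or $2$, with all nonzero vectors of rank greater than $\kappa$. Let $\Theta\subset N\otimes\Pi$ have dimension at least $n/4$. Then the image of $\sum_{j=0}^\kappa\varphi^j\Theta$ under $x\otimes y\mapsto x\cdot y$ has dimension greater than $2(J+\kappa)$.*

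*Proof.* Put $l=\lfloor\kappa/2\rfloor$, $\Sigma_j=\Pi+\dots+\varphi^j\Pi$ and $\Sigma_{-1}=0$. For $j\le l$ we have $\Sigma_j\ne\Sigma_{j-1}$, since otherwise $\Pi$ would lie in a rational subspace of dimension at most $\kappa$.

For $0\ne z\in\Pi$, let $\Theta_z=\Theta\cap(N\otimes z)$. We claim that
$$\dim\sum_{j=0}^l\varphi^j\Theta\ge\tfrac12(l+1)\dim\Theta\ge\kappa n/16.$$
If some $\Theta_z$ has dimension at least $\frac12\dim\Theta$, this follows from the independence of $z,\dots,\varphi^lz$. Otherwise, note that $\varphi^j\Pi\cap\Sigma_{j-1}$ has dimension at most $1$. Hence $\varphi^j\Theta\cap(N\otimes\Sigma_{j-1})$ lies in some $\varphi^j\Theta_z$, and each summand adds at least $\frac12\dim\Theta$ dimensions.

The kernel of the product map on $N\otimes\Sigma_l$ lies in $\Sigma_l\otimes\Sigma_l$. To see this, evaluate on products $\ell\ell'$ of linear forms with $\ell|_{\Sigma_l}=0$. The image therefore has dimension at least $\kappa n/16-(\kappa+2)^2$, which exceeds $2(J+\kappa)$. ∎

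We now differentiate relations between Frobenius conjugates. As in the method of Stöhr and Voloch [SV], the higher conjugates behave as constants.

**Proposition 4.5.** *With high probability, every zero $P$ with $\deg P_n>H$ is simple, and no other zero has the same last coordinate.*

*Proof.* We may assume the conclusions of Lemma 3.3 and Proposition 4.3. Then all zeros under consideration have $h>H$.

A counterexample gives a secant $\xi$ in one of $n+1$ copies of $\mathbb A^{2n-1}$. One copy parametrizes pairs $(P,P')$ with $P_n=P'_n$. The others parametrize $(P,v)$ with $v_j=1$, for $j=1,\dots,n$. In each case $\xi$ is a zero of a map to $\mathbb A^{2n}$ that depends linearly on $F$, namely $(F(P),F(P'))$ or $(F(P),\partial_vF(P))$.

*Free secants.* By Lemma 3.2, a free $\xi$ exists with probability at most $4(n+1)(4nD)^{2n}q^{-J}=o(1)$.

*Small components of the non-free locus.* The point $\xi$ defines two functionals on $R_{\le D}$. It fails to be free exactly when their $2J$ conjugates under $1,\varphi,\dots,\varphi^{J-1}$ are dependent. This locus is cut out by minors of degree at most $2Dq^J$, so its degree is at most $(2Dq^J)^{2n}$.

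Apply Lemma 3.1 to the $f_i(P)$ on the components of dimension at most $n/2$, with $\varepsilon=q^{-H}$. They contain a counterexample with probability at most
$$(n+1)(2D)^nq^{-Hn/2}(2Dq^J)^{2n}=o(1).$$

*Large components.* It remains to show that a counterexample $\xi$ cannot lie on a component $Y$ of dimension $r>n/2$. Work at the generic point of $Y$, with $\Omega$ an algebraic closure of $\bar k(Y)$. Choose a relation of minimal support between the $2J$ functionals, with one coefficient equal to $1$. Its coefficients lie in any field containing the coordinates of the functionals that occur. Since $X_{J-1}^n$ is closed and misses the points of $\xi$, the relation cannot involve only the evaluations at the conjugates of a single point.

Restrict the functionals to $R_{\le2}$, identified with the quadratic forms, and let $S$ be their span. Then $\dim\sum_{j=0}^\kappa\varphi^jS\le2(J+\kappa)$. Lemma 4.4 therefore gives:

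$(*)$ If the pairs $(\nu,\nu')$ with $\nu\cdot x+\nu'\cdot y\in S$ form a space of dimension at least $n/4$, then $x$ and $y$ are dependent modulo a rational subspace of dimension at most $\kappa$.

Dependence modulo a fixed rational subspace is a closed condition, so it passes from the generic point to $\xi$.

**Pairs.** Write the relation as
$$\sum_i a_i[\varphi^i\hat P]+\sum_i b_i[\varphi^i\hat P']=0.$$
Let $\alpha,\beta$ be the least indices with $a_\alpha\ne0$ and $b_\beta\ne0$. Put $x=\varphi^\alpha\hat P$ and $y=\varphi^\beta\hat P'$.

The field $\bar k(x,y)$ has transcendence degree $r$. Its $\bar k$-derivations into $\Omega$ form an $r$-dimensional space, on which $\delta\mapsto(\delta x,\delta y)$ is injective. Derivations kill $q$-th powers, so differentiating the relation gives
$$a_\alpha\,\delta x\cdot x+b_\beta\,\delta y\cdot y\in S.$$

Apply $(*)$ and specialize to $\xi$. The points $\varphi^\alpha P$ and $\varphi^\beta P'$ are zeros of $F$ with $h>H$, so Lemma 3.3 forces them to be equal. Since $P_n=P'_n$ has degree greater than $J$, we get $\alpha=\beta$. Thus $P=P'$, a contradiction.

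**Tangent vectors.** Put $x=\hat P$ and write $v$ for $(0,v)$. After applying a power of $\varphi^{-1}$, the relation is
$$\sum_i a_i[\varphi^ix]+\sum_i b_i\,\varphi^iv\cdot\varphi^ix=0,\qquad(a_0,b_0)\ne(0,0).$$
Let $\beta$ be the least index with $b_\beta\ne0$. Put $u=\varphi^\beta v$, and use the $r$-dimensional space of derivations of $\bar k(x,u)$. We show that $x,v$ are dependent modulo a rational subspace of dimension at most $\kappa$. At $\xi$, this contradicts Lemma 3.3.

If $\beta=0$, then
$$(a_0\delta x+b_0\delta v)\cdot x+b_0\,\delta x\cdot v\in S,$$
and $(*)$ applies directly.

If $\beta>0$, then $a_0\ne0$. With $y=\varphi^\beta x$, we obtain
$$a_0\,\delta x\cdot x+b_\beta\,\delta u\cdot y\in S.$$
By $(*)$, the vectors $x$ and $\varphi^\beta x$ are dependent modulo a rational subspace of dimension at most $\kappa$. Hence $x$ lies in a subspace of dimension at most $\kappa+1$ defined over $\mathbb F_{q^\beta}$, and so does every $\delta x$.

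The derivations with $\delta x=0$ therefore form a space of dimension at least $r-\kappa-1\ge n/4$. On this space, $\delta\mapsto\delta u$ is injective and $\delta u\cdot y\in S$. Lemma 4.4 with $\Pi=\Omega y$ shows that $y$ has rank at most $\kappa$. So does $x$, which gives the required dependence. ∎

### 4.3 Zeros of intermediate degree

Let $A$ be a $k$-algebra of dimension $a$. Call a surjection $R\to A$ *spanning* if it maps $R_{\le1}$ onto $A$. A spanning surjection kills $F$ with probability $q^{-an}$.

**Lemma 4.6.** *The expected number of non-spanning surjections $R\to A$ that kill $F$ is at most $q^{a^2-n}$.*

*Proof.* There are at most $q^{a^2}$ choices for the image $V\ne A$ of $R_{\le1}$, and at most $q^{n\dim V}$ maps for each. Since $V$ generates $A$, we have $\dim V^D\ge\dim V+1$. ∎

The next lemma is a linear Plünnecke inequality, as in [Le]. We include Petridis's argument [Pe] because our algebra has nilpotents.

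**Lemma 4.7.** *Let $Y\ne0$ and $V$ be subspaces of a finite commutative $k$-algebra. Suppose that $V$ is spanned by units and $\dim YV\le\theta\dim Y$. Then some nonzero $Y'\subset Y$ satisfies $\dim Y'V^j\le\theta^j\dim Y'$ for all $j$.*

*Proof.* Choose $Y'$ minimizing $\theta'=\dim Y'V/\dim Y'$. It suffices to prove $\dim CY'V\le\theta'\dim CY'$ for every $C$ spanned by units. We add one unit $c$ to $C$ at a time. Put $Y''=\{y\in Y':cy\in CY'\}$. Then $\dim CY'$ increases by $\dim Y'-\dim Y''$. Meanwhile $\dim CY'V$ increases by at most
$$\dim Y'V-\dim Y''V\le\theta'(\dim Y'-\dim Y'').\qquad∎$$

Write $E[\epsilon]$ for the dual numbers over $E$. If $k(P)=E$ and $0\ne v\in E^n$, then the coordinates of $P+\epsilon v$ generate $E[\epsilon]$ over $k$. Indeed, when $v_j\ne0$, the minimal polynomial of $P_j$ sends $P_j+\epsilon v_j$ to a nonzero element of $E\epsilon$.

**Proposition 4.8.** *With high probability, the saturated zeros with $n^{1/4}<\deg P\le H$ are simple and have distinct last coordinates.*

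*Proof.* The expected number of saturated zeros of any given degree is at most $1$.

*Separation.* With high probability, there are at most $n^2$ of the zeros in question. By Lemma 3.3, the difference of any two has rank greater than $\kappa$. These two properties and the law of $F$ are invariant under $\mathrm{GL}_n(k)$. We may therefore replace $x_n$ by a uniform nonzero linear form. It fails to separate these zeros with probability at most $n^4q^{-\kappa}=o(1)$.

*Simplicity.* Let $E=\mathbb F_{q^e}$ with $n^{1/4}<e\le H$. For $P,v\in E^n$, put
$$M(P,v)=\{\partial_vg(P):g\in I_P\}\subset E.$$
Call $P$ *bad* if $\dim_kM(P,v)\le\kappa$ for some $v\ne0$.

Suppose that $P$ is not bad, and condition on $F(P)=0$. Each row of the Jacobian matrix lies in the span of the preceding rows with probability at most $q^{-\kappa}$. These points thus contribute at most $Hnq^{-\kappa}=o(1)$ in total. It suffices to show that the proportion of bad points in $E^n$ is $O(q^{-e/2})$.

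Put $t=\lfloor n/100\rfloor$ and $s=\lfloor\min(e,t)/2\rfloor$. Let $U$ be the span of $1,P_1,\dots,P_t$. For uniform $P\in E^n$, the elements $P_1,\dots,P_s$ are dependent with probability at most $q^{-e/2}$. If they are independent, a given nonzero functional on $E$ kills all $P_iP_j$ with $i\le s<j\le t$ with probability $q^{-s(t-s)}\le q^{-2e}$. Hence $U^2=E$ outside a proportion $2q^{-e/2}$ of the points.

Suppose that $U^2=E$ and that $v$ witnesses badness. In $A=E[\epsilon]$, put $y_j=P_j+\epsilon v_j$, and let $V$ be the span of $1,y_1,\dots,y_t$. With $M=M(P,v)$, the image of $R_{\le D}$ is
$$Z=V^2+M\epsilon,\qquad Z\cap E\epsilon=M\epsilon,\qquad\dim Z\le e+\kappa.$$

If $v_1=\dots=v_t=0$, then $E\subset Z$ and $v_jU\subset M$ for all $j$. This is impossible because $\dim U\ge\sqrt e>\kappa$. So $V$ generates $A$. Consequently $V^3$ meets $E\epsilon$ nontrivially, since otherwise $V^3=V^2$ would be a proper subalgebra. As $V^2$ maps onto $E$, we get $V^5=A$.

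All the $y_j$ lie in $Y=\{y:yV\subset Z\}\subset Z$. The space $V$ is spanned by units, because $A$ is local and $1\in V$. Apply Lemma 4.7 with $\theta=\dim Z/\dim Y$. The ideal $Y'V^5$ is either $A$ or $E\epsilon$. In the first case,
$$2e\le\theta^5\dim Y\le\theta^4(e+\kappa).$$
In the second, $Y'\subset M\epsilon$, so $e\le\theta^5\kappa$. In both cases $\theta\ge1.15$, and hence $\dim Y\le0.9e$.

The space $Y$ is determined by $y_1,\dots,y_t$ and $M$. The number of these bad points is therefore at most $q^{e(2t+\kappa+0.9n)}\le q^{0.95en}$. ∎

*Proof of Theorem 2.5.* Proposition 4.5 covers $\deg P_n>H$.

For each $e\le H$, apply Lemma 3.1 on the hypersurface $x_n^{q^e}=x_n$, with $T$ its set of points with $h>2H$. The total probability is at most $H(2D)^nq^{-H}=o(1)$. By Proposition 4.3, we may thus assume that all zeros with $\deg P_n\le H$ are saturated.

At most $2q^{e/2}$ elements of $\mathbb F_{q^e}$ lie in a proper subfield containing $k$. So the expected number of saturated zeros of degree $e$ with $k(P_n)\ne k(P)$ is at most $2q^{-e/2}$. Outside an event of probability $O(q^{-e_0/2})$, there are none with $e>e_0$. This proves (1). It also shows that $k(P)=k(P_n)$ whenever $e_0<\deg P_n\le H$.

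Proposition 4.8 now covers $n^{1/4}<\deg P_n\le H$.

Finally, let $e_0<e\le n^{1/4}$ and $E=\mathbb F_{q^e}$. Two distinct points of $E^n$ whose common last coordinate generates $E$ are not conjugate. They give one of at most $q^{e(2n-1)}$ surjections $R\to E\times E$. A non-simple zero, with a kernel vector whose first nonzero entry is $1$, gives one of at most $2q^{e(2n-1)}$ surjections $R\to E[\epsilon]$. By Lemma 4.6, one of these kills $F$ with probability at most $3q^{-e}+2q^{4e^2-n}$. The sum over $e$ is $O(q^{-e_0})+o(1)$. ∎

## 5 Probability of shape position

### 5.1 Zeros of bounded degree

A closed point of $\operatorname{Spec}R/\langle F\rangle$ lies over a prime $\pi$ of $k[x_n]$, with some relative residue degree $j$. Call it *transversal* if the first $n-1$ columns of the Jacobian matrix are independent there. Simple points are transversal.

**Lemma 5.1.** *Fix $e_0$. Sort the closed points of degree at most $e_0$ by $(\pi,j)$ and by whether they are simple, transversal but not simple, or not transversal. The counts converge jointly to independent Poisson variables. The total mean for $(\pi,j)$ is $|\pi|^{-j}/j$. For $j=1$, the simple points have mean $\eta_\pi/|\pi|$, and all transversal points together have mean $\eta_\pi/(|\pi|-1)$.*

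*Proof.* We compute joint factorial moments. There are $(1+o(1))|\pi|^{j(n-1)}/j$ closed points of $\mathbb A^n$ with data $(\pi,j)$. A tuple of distinct points with prescribed data gives a surjection onto the product $A$ of their residue fields, of fixed dimension $a$. A proportion $1-o(1)$ of these surjections are spanning, and the others contribute $o(1)$ by Lemma 4.6. Each spanning one kills $F$ with probability $q^{-an}$. This gives the required moments before sorting by the Jacobian matrix.

Fix a spanning surjection with kernel $I$, and condition on $F\subset I$. Choose a set $T$ of at most $a$ indices, including $n$, such that $1$ and the $x_i$ with $i\in T$ span $A$. For $i\notin T$, replace $x_i$ by a coordinate $\ell_i\in I$ obtained by subtracting an affine function of the variables in $T$. This preserves simplicity and transversality.

Adding to each equation a sum $\sum_{i\notin T}\ell_ig_i$, with independent uniform $g_i\in R_{\le1}$, preserves its law. Hence the Jacobian columns outside $T$ are independent and uniform in $A^n$, and are independent of the columns in $T$.

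Since $R_{\le1}$ maps onto $A$, the ideal $I$ is generated in degree at most $2$. At each point of the tuple, a fixed nonzero vector therefore lies in the kernel of the Jacobian matrix with probability at most $q^{-n}$. Only boundedly many vectors over the residue fields are supported on $T$. So the columns in $T$ are independent at every point with high probability.

The joint law of the ranks is thus asymptotically that of independent uniform matrices over the residue fields. Over a field with $|\pi|$ elements, such a matrix is invertible with limiting probability $\eta_\pi$. Its first $n-1$ columns are independent with limiting probability $\eta_\pi/(1-|\pi|^{-1})$. All joint factorial moments therefore converge to those of the stated Poisson variables. ∎

In particular, the number $N_e$ of closed points of degree $e$ is asymptotically Poisson with mean $1/e$. Since $\sum1/e$ diverges, $F$ has a zero with high probability. On the event of Theorem 2.5, all but finitely many zeros are simple, so the zero set is finite. Letting $e_0\to\infty$ shows that $\langle F\rangle$ is proper and zero-dimensional with high probability.

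### 5.2 Proofs of the main results

*Proof of Theorem 2.2 and Corollary 2.4.* By Nakayama's lemma, $x_n$ generates the finite algebra $R/\langle F\rangle$ exactly when every geometric fibre of $x_n$ has length at most $1$.

On the event of Theorem 2.5, this needs checking only over primes $\pi$ of degree at most $e_0$, and only at points of degree at most $e_0$. Over each such $\pi$, there must be either no point, or a single point that is transversal and has $j=1$. By Lemma 5.1, the probability of this tends to
$$\prod_{\deg\pi\le e_0}\exp(-\lambda_\pi)\Bigl(1+\frac{\eta_\pi}{|\pi|-1}\Bigr),\qquad\lambda_\pi=\sum_{j\le e_0/\deg\pi}\frac{|\pi|^{-j}}j.$$

The series $\sum_\pi\sum_{j\ge2}|\pi|^{-j}$ converges. As $e_0\to\infty$, we may therefore replace $\exp(-\lambda_\pi)$ by $1-|\pi|^{-1}$. This gives the first formula.

A zero-dimensional $\langle F\rangle$ is radical exactly when all its zeros are simple. Replacing transversal points by simple points gives the second formula.

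In shape position, $\pi$ divides $g_n$ exactly when there is a point over $\pi$. Prescribing whether this happens selects one of the two terms of $1+\eta_\pi/(|\pi|-1)$. This proves the corollary. ∎

*Proof of Theorem 2.3.* Clearly (b) implies (a). For the converse, fix $C$ and $e_0$. With probability at least $1-2/C-o(1)$, we have $N_e\le Ce$ for all $e\le e_0$. Suppose that this and (a) hold.

Let $A$ be the quotient of $R/\langle F\rangle$ by the product of the squares of its maximal ideals of degree at most $e_0$. Then $A=\prod_{e\le e_0}A_e$, where $A_e$ is a product of $N_e$ algebras $\mathbb F_{q^e}$ or $\mathbb F_{q^e}[\epsilon]$. An element generates $A$ exactly when it generates every $A_e$. It generates $A_e$ exactly when its residues have degree $e$ and are pairwise non-conjugate, and its $\epsilon$-coefficients are nonzero.

By (a), the proportion of generators in $A_e$ is at least $q^{-2Ce^2}$. By a union bound, it is also at least
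$$1-3Ce\,q^{-e/2}-C^2e^3q^{-e}.$$
Hence the proportion of generators in $A$ is at least some $\gamma(C)>0$, independent of $e_0$.

There are finitely many possibilities for $A$. By Lemma 4.6, we may discard an event of probability $o(1)$ and assume that $R_{\le1}$ maps onto $A$. A uniform $\ell\in R_{\le1}$ then generates $A$ with probability at least $\gamma(C)$.

The law of $F$ is invariant under affine changes of coordinates. So Theorem 2.5 holds with $\ell$ in place of $x_n$, with the probability taken over $(F,\ell)$. On its event, if $\ell$ generates $A$, then it generates $R/\langle F\rangle$, and (b) holds. Therefore
$$\limsup_{n\to\infty}\Pr[\text{(a) holds and (b) fails}]\le\frac2C+\frac{O(q^{-e_0/2})}{\gamma(C)}.$$
Let $e_0\to\infty$, and then $C\to\infty$. ∎
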